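# Which Gaussian processes admit accurate Vecchia approximations?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vecchia approximation with conditioning sets of size $\log^d n$ is known to converge in Kullback–Leibler (KL) divergence for boundary-conditioned Gaussian processes whose spectral density is the reciprocal of an elliptic polynomial. These processes are Markov. We prove a converse under fixed-domain asymptotics, for every spectral density $f$ comparable to a power law. A divergence of $n^{o(1)}$ can be attained with $n^{o(1)}$ neighbors, on all domains, if and only if the process is that close to a single Markov process. For smooth $f$, the divergence can be made to vanish with $n^{o(1)}$ neighbors if and only if $\int(1-Pf)^2(1+|\omega|)^{-\varepsilon}\,d\omega<\infty$ for some polynomial $P$ and all $\varepsilon>0$. When $f$ is smooth, or isotropic in dimension at least two, the lower bounds apply to every sparse precision matrix, and hence to all orderings and conditioning sets. For the standard Vecchia approximation with $n^{o(1)}$ neighbors, any polynomial rate of convergence forces the process to be exactly Markov.

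## 1 Introduction

Gaussian processes (GPs) are basic models in spatial statistics, computer experiments and machine learning. Their fine-scale behavior is governed by the tail of the spectral density, and most covariance functions used for spatial data have a power-law tail (Stein, 1999).

Evaluating a GP density at $n$ inputs by Cholesky factorization takes $O(n^3)$ operations, so large datasets require approximations. Tapering makes the covariance matrix sparse (Furrer et al., 2006). Low-rank methods are inexpensive but can have large KL divergence from the exact model (Stein, 2014). A third group of methods makes the precision matrix sparse. Rue and Tjelmeland (2002) found numerically that Markov random fields with small neighborhoods can mimic many covariance functions, and Lindgren et al. (2011) constructed such fields from differential equations.

The approximation of Vecchia (1988) belongs to the third group. It conditions each observation on at most $m$ earlier ones, and it contains many other methods as special cases (Datta et al., 2016; Katzfuss and Guinness, 2021; Kaminetz and Webber, 2026). Its accuracy depends on the ordering and on the conditioning sets (Guinness, 2018).

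The available theory mainly gives sufficient conditions. Stein (2002, 2011) studied when nearby observations screen off distant ones. Zhang et al. (2024) treated Vecchia estimation of microergodic parameters, and Szabó and Zhu (2024) obtained rates in nonparametric regression. Building on numerical homogenization (Målqvist and Peterseim, 2014), Schäfer et al. (2021a,b) proved exponential accuracy for Green's functions of elliptic differential operators. Kang et al. (2024) deduced that $m$ of order $\log^d n$ gives superpolynomial KL convergence if the spectral density is the reciprocal of an elliptic polynomial and the GP is conditioned to vanish outside the domain. They also recorded the suggestion that general Matérn and Cauchy covariances behave similarly. Reciprocal polynomials are the classical Markov spectra (Pitt, 1971; Rozanov, 1982), so the question is whether the Markov property is a convenience of the proof or a requirement of the method. The closest negative result that we know is that of Guinness (2022), who used aliasing calculations on grids to show that a particular sparse approximation to the inverse Matérn covariance is inaccurate.

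In this paper, we show that an approximate Markov property is necessary and sufficient. We define an exponent $\gamma_*\in[0,1]$ that measures the distance of a spectral density from the reciprocal polynomials. Our main result is an inverse theorem: from any sequence of sparse, accurate approximations, we construct a differential operator close to the precision operator of the GP. No asymptotic expansion of the spectral density is assumed, and the inputs need not form a grid. In the other direction, we extend the convergence result of Kang et al. (2024) to non-Markov processes, reaching the exact boundary for smooth spectral densities.

Section 2 introduces the approximations. Section 3 states the results, Section 4 applies them to common covariance functions, and Section 5 concludes. All proofs are in the Supplementary Material.

## 2 Gaussian processes and Vecchia approximation

Let $y$ be a centered GP on $\mathcal X\subset\mathbb R^d$, observed at distinct inputs $x_1,\dots,x_n$. Write $y_i=y(x_i)$, and let $K_n$ and $p_n$ be the covariance matrix and density of the observations. Given sets $g(i)\subset\{1,\dots,i-1\}$ of size at most $m$, the Vecchia approximation is $\hat p_n=\prod_i p(y_i\mid y_{g(i)})$. It minimizes $\mathrm{KL}(p_n\|\cdot)$ among densities that factorize in this way, and

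$$
\mathrm{KL}(p_n\|\hat p_n)=\frac12\sum_{i=1}^n\log\frac{\operatorname{var}(y_i\mid y_{g(i)})}{\operatorname{var}(y_i\mid y_{1:i-1})}. \tag{1}
$$

Entry $(i,j)$ of its precision matrix vanishes unless $i,j\in\{k\}\cup g(k)$ for some $k$. There are thus at most $n(m+1)^2$ nonzero entries.

In nearest-neighbor conditioning, $g(i)$ indexes the $\min(m,i-1)$ earlier inputs closest to $x_i$. In the maximin ordering, each input maximizes the distance to the union of the earlier inputs and $\partial\mathcal X$. We write $\hat p_{n,m}$ for the standard approximation, which combines these two choices.

We use $\hat u$ for the Fourier transform of a function or distribution $u$, $u^\vee$ for the inverse transform, and $\langle\omega\rangle=1+|\omega|$. A bound by $n^{o(1)}$ means a bound by $O(n^\varepsilon)$ for every $\varepsilon>0$.

## 3 Necessary and sufficient conditions for accuracy

### 3.1 GPs with boundary conditioning

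We use the following assumptions.

- **(A1) Regular domain:** $\mathcal X$ is a bounded Lipschitz domain.
- **(A2) Regular inputs:** The inputs are at distance at least $cn^{-1/d}$ from each other and from $\partial\mathcal X$. Every point of $\mathcal X$ is within $Cn^{-1/d}$ of an input or of $\partial\mathcal X$. The sample size runs through an increasing sequence with bounded successive ratios.
- **(A3) Power-law spectrum:** The stationary covariance is $K_0=(1/\psi)^\vee$, where $\psi$ is even and measurable, and $c\langle\omega\rangle^{2s}\le\psi(\omega)\le C\langle\omega\rangle^{2s}$ for a real number $s>d/2$.
- **(A4) Boundary conditioning:** $y$ is the GP with covariance $K_0$, conditioned to vanish outside $\mathcal X$.

These follow Kang et al. (2024), with the essential change that $\psi$ need not be a polynomial. The designs need not be nested. Some statements become stronger under a further condition.

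- **(A5) Smooth spectrum:** Outside a bounded set, $\psi$ is smooth and $|\partial^\alpha\psi(\omega)|\le C_\alpha|\omega|^{2s-|\alpha|}$ for every multi-index $\alpha$.

We will use one known approximation result (Schäfer et al., 2021a, Theorem 3.4; see also Kang et al., 2024, Proposition 1). If (A1)–(A4) hold and $\psi$ is a polynomial, then for every $k$ there is a constant $C_k$ such that

$$
m\ge C_k\log^d n\quad\Longrightarrow\quad \mathrm{KL}(p_n\|\hat p_{n,m})\le n^{-k}. \tag{2}
$$

For general $\psi$, define the *Markov exponent*

$$
\gamma_*=\inf\Big\{\gamma\ge0:\ (\psi-P)^\vee\in H^{-2s-\gamma d/2}_{\rm loc}(\mathbb R^d)\text{ for some polynomial }P\Big\}.
$$

The Sobolev condition in this definition holds whenever

$$
\int_{\mathbb R^d}\Big(1-\frac{P(\omega)}{\psi(\omega)}\Big)^2\langle\omega\rangle^{-\gamma d}\,d\omega<\infty, \tag{3}
$$

and under (A5) the two conditions are equivalent. Taking $P=0$ shows that $\gamma_*\le1$. For $\gamma=0$, (3) is the familiar sufficient condition for equivalence of Gaussian measures on bounded sets (Stein, 1999, Chapter 4).

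An *admissible approximation of size $m\ge1$* is either of the following:

1. a nearest-neighbor Vecchia approximation with $m$ neighbors, in any ordering;
2. any centered Gaussian density whose precision matrix has at most $nm$ nonzero entries, provided that (A5) holds, or that $\psi$ is isotropic and $d\ge2$.

The second class contains Vecchia approximations with arbitrary orderings and conditioning sets.

**Proposition 1 (Lower bound for sparse approximations).** *Assume (A3) and (A4), and let $\mu,\gamma\ge0$. Suppose that, for every ball $\mathcal X$, there are inputs satisfying (A2) and admissible approximations $\hat p_n$ of size $O(n^\mu)$ with $\mathrm{KL}(p_n\|\hat p_n)=O(n^\gamma)$. Then*

$$
\gamma\ \ge\ \gamma_*-3\mu\,(\gamma_*+4s/d). \tag{4}
$$

*Under (A5), it suffices that the hypothesis hold on a single domain satisfying (A1). If $s$ is not an integer, then $\gamma_*=1$.*

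At the level of exponents, Proposition 1 says that an approximation of size $m$ can reduce the error $n^{\gamma_*}$ by at most a fixed power of $m$. If $\gamma_*>0$, even a bounded divergence requires polynomial size along a subsequence.

For a polynomial $P$ satisfying (A3) with the same $s$, let $q_n$ denote the density of the observations when $P$ replaces $\psi$.

**Proposition 2 (Comparison with Markov models).** *Assume (A1)–(A4), and let $P$ be such a polynomial. For every $k>0$ there is $C_k$ such that, for $C_k\log^d n\le m\le n$,*

$$
\mathrm{KL}(p_n\|\hat p_{n,m})\le \mathrm{KL}(p_n\|q_n)-\mathrm{KL}\big(p(y_{1:m})\,\|\,q(y_{1:m})\big)+O(n^{-k}).
$$

*The right-hand side tends to zero if $(\psi-P)^\vee\in H^{-2s}_{\rm loc}$, and in particular if $\int(1-P/\psi)^2<\infty$.*

The approximation $\hat p_{n,m}$ does not involve $P$, so it adapts to a nearby Markov model without knowing it. The two propositions lead to a characterization.

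**Proposition 3 (Characterization of approximable GPs).** *Under (A3) and (A4), the following are equivalent.*

- *(a) On every ball, for some inputs satisfying (A2), admissible approximations of size $n^{o(1)}$ attain $\mathrm{KL}(p_n\|\hat p_n)\le n^{o(1)}$.*
- *(b) Whenever (A1) and (A2) hold, $\mathrm{KL}(p_n\|\hat p_{n,m})\le n^{o(1)}$ for some $m=O(\log^d n)$.*
- *(c) The order $s$ is an integer, and there is a single polynomial $P$ satisfying (A3) such that $\mathrm{KL}(p_n\|q_n)\le n^{o(1)}$ whenever (A1) and (A2) hold.*
- *(d) $\gamma_*=0$.*

In (a), the inputs, sparsity patterns and matrix entries may be chosen separately for every $n$ and every ball. Their existence nevertheless produces one Markov process that serves for all designs and domains.

For smooth spectra, the same condition decides whether the divergence can vanish.

**Proposition 4 (Criterion for convergence in KL divergence).** *Fix a domain and inputs, and assume (A1)–(A5). The following are equivalent.*

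- *(a) There are centered Gaussian densities $\hat p_n$ with at most $n^{1+o(1)}$ nonzero precision entries and $\mathrm{KL}(p_n\|\hat p_n)\le n^{o(1)}$.*
- *(b) $\mathrm{KL}(p_n\|\hat p_{n,m})\to0$ for some $m\le n^{o(1)}$.*
- *(c) There is a polynomial $P$ such that $\int(1-P/\psi)^2\langle\omega\rangle^{-\varepsilon}d\omega<\infty$ for all $\varepsilon>0$.*

Hence, if any precision matrix with almost linearly many nonzero entries is asymptotically exact, then so is the standard Vecchia approximation at almost linear cost. Better orderings or neighbor-selection rules cannot enlarge this class of covariances.

**Proposition 5 (Polynomial rates force the Markov property).** *Under (A3) and (A4), the following are equivalent.*

- *(a) $\psi$ is almost everywhere equal to a polynomial.*
- *(b) On every ball, for some inputs satisfying (A2), some $m\le n^{o(1)}$ and some $\varepsilon>0$, we have $\mathrm{KL}(p_n\|\hat p_{n,m})=O(n^{-\varepsilon})$.*
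- *(c) There are $\mu\in[0,1/3)$ and $k>4s/d$ such that, on every ball and for some inputs satisfying (A2), admissible approximations of size $O(n^\mu)$ attain $\mathrm{KL}(p_n\|\hat p_n)=O(n^{-k})$.*

Proposition 5 is the converse of (2). It also shows that an arbitrarily slow polynomial rate in (b) implies every polynomial rate, with only $O(\log^d n)$ neighbors.

### 3.2 GPs without boundary conditioning

Boundary conditioning is rarely imposed in applications. For smooth spectra, the lower bound does not depend on it.

**Proposition 6 (Lower bound for stationary GPs).** *Fix a domain and inputs, assume (A1)–(A3) and (A5), and let $y$ have covariance $K_0$. If admissible approximations of size $O(n^\mu)$ attain $\mathrm{KL}(p_n\|\hat p_n)=O(n^\gamma)$ with $\mu,\gamma\ge0$, then (4) holds.*

The proof uses only an interior region of the domain. We make no sufficiency claim here, because the boundary can contribute additional error.

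## 4 Examples

When the first non-polynomial term of $\psi$ is a power, the upper and lower exponents agree.

**Proposition 7 (Sharp error exponent).** *Assume (A1)–(A4). Suppose that $\psi(\omega)-P(\omega)\sim b|\omega|^{2s-a}$ as $|\omega|\to\infty$, where $P$ is a real even polynomial, $b\ne0$, $a\ge0$, and $2s-a$ is not an even integer. Then $\gamma_*=\max(0,1-2a/d)$. For some $m=O(\log^d n)$, the divergence $\mathrm{KL}(p_n\|\hat p_{n,m})$ is at most $n^{\gamma_*+o(1)}$, and it tends to zero if $a>d/2$.*

**Non-integer order.** The powered exponential and integrable Cauchy covariances with roughness exponent $\alpha\in(0,2)$ satisfy (A3) with $s=(d+\alpha)/2$; see Lim and Teo (2009) for the Cauchy class. In the plane, all of them have $\gamma_*=1$, as does the Matérn covariance with non-integer smoothness $\nu$. Thus (2) does not extend to these families. They include the exponential covariance used in the experiments of Kang et al. (2024).

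**Sums of covariances.** In the plane, add two Matérn covariances with smoothness $1$ and $1+\delta$, where $0<\delta<1$. Then (A5) holds and $a=2\delta$. With boundary conditioning, there are three regimes.

- For $\delta>1/2$, the divergence vanishes with $O(\log^2 n)$ neighbors.
- For $\delta=1/2$, it vanishes with $n^{o(1)}$ neighbors.
- For $\delta<1/2$, the optimal growth exponent of the divergence, over all precision matrices with $n^{1+o(1)}$ nonzero entries, is exactly $1-2\delta$.

All of these processes have the same smoothness, so smoothness alone does not determine approximability.

## 5 Discussion

We have characterized the power-law spectra for which Vecchia approximation with small conditioning sets reproduces the joint density of a boundary-conditioned GP. They are the spectra close to the reciprocal of an elliptic polynomial, in a sense slightly weaker than the classical condition for equivalence of measures.

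The results concern the total KL divergence. They are compatible with a small error per observation, and with accurate prediction or parameter estimation at small $m$. They do not restrict latent-variable methods whose marginal precision matrix is dense, such as rational approximations (Bolin and Kirchner, 2020).

We have not optimized the coefficient of $\mu$ in (4). We also do not treat nonstationary covariances, or arbitrary sparsity patterns for spectra that are neither smooth nor isotropic. For example, $\psi=(2+\cos\omega_1)P$ produces interactions at isolated nonzero lags, which a sparse matrix can represent. A classification in that generality would have to take differential-difference operators into account.

## References

Bolin, D. and Kirchner, K. (2020). The rational SPDE approach for Gaussian random fields with general smoothness. *J. Comput. Graph. Statist.* 29.

Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* 34.

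Datta, A., Banerjee, S., Finley, A. O., and Gelfand, A. E. (2016). Hierarchical nearest-neighbor Gaussian process models for large geostatistical datasets. *J. Amer. Statist. Assoc.* 111.

Furrer, R., Genton, M. G., and Nychka, D. (2006). Covariance tapering for interpolation of large spatial datasets. *J. Comput. Graph. Statist.* 15.

Guinness, J. (2018). Permutation and grouping methods for sharpening Gaussian process approximations. *Technometrics* 60.

Guinness, J. (2022). Inverses of Matérn covariances on grids. *Biometrika* 109.

Kaminetz, E. and Webber, R. J. (2026). Everything is Vecchia: Unifying low-rank and sparse inverse Cholesky approximations. arXiv:2603.05709.

Kang, M., Schäfer, F., Guinness, J., and Katzfuss, M. (2024). Asymptotic properties of Vecchia approximation for Gaussian processes. arXiv:2401.15813.

Katzfuss, M. and Guinness, J. (2021). A general framework for Vecchia approximations of Gaussian processes. *Statist. Sci.* 36.

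Lim, S. C. and Teo, L. P. (2009). Gaussian fields and Gaussian sheets with generalized Cauchy covariance structure. *Stochastic Process. Appl.* 119.

Lindgren, F., Rue, H., and Lindström, J. (2011). An explicit link between Gaussian fields and Gaussian Markov random fields: The stochastic partial differential equation approach. *J. R. Stat. Soc. B* 73.

Målqvist, A. and Peterseim, D. (2014). Localization of elliptic multiscale problems. *Math. Comp.* 83.

Narcowich, F. J., Ward, J. D., and Wendland, H. (2005). Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.* 74.

Pitt, L. D. (1971). A Markov property for Gaussian processes with a multidimensional parameter. *Arch. Ration. Mech. Anal.* 43.

Rozanov, Yu. A. (1982). *Markov Random Fields.* Springer.

Rue, H. and Tjelmeland, H. (2002). Fitting Gaussian Markov random fields to Gaussian fields. *Scand. J. Statist.* 29.

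Savaré, G. (1998). Regularity results for elliptic equations in Lipschitz domains. *J. Funct. Anal.* 152.

Schaback, R. (1999). Improved error bounds for scattered data interpolation by radial basis functions. *Math. Comp.* 68.

Schäfer, F., Katzfuss, M., and Owhadi, H. (2021a). Sparse Cholesky factorization by Kullback–Leibler minimization. *SIAM J. Sci. Comput.* 43.

Schäfer, F., Sullivan, T. J., and Owhadi, H. (2021b). Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. *Multiscale Model. Simul.* 19.

Stein, M. L. (1999). *Interpolation of Spatial Data.* Springer.

Stein, M. L. (2002). The screening effect in kriging. *Ann. Statist.* 30.

Stein, M. L. (2011). When does the screening effect hold? *Ann. Statist.* 39.

Stein, M. L. (2014). Limitations on low rank approximations for covariance matrices of spatial data. *Spatial Statistics* 8.

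Szabó, B. and Zhu, Y. (2024). Vecchia Gaussian processes: Probabilistic properties, minimax rates and methodological developments. arXiv:2410.10649.

Vecchia, A. V. (1988). Estimation and model identification for continuous spatial processes. *J. R. Stat. Soc. B* 50.

Zhang, L., Tang, W., and Banerjee, S. (2024). Fixed-domain asymptotics under Vecchia's approximation of spatial process likelihoods. *Statist. Sinica* 34.

---

# Supplementary Material

## S1 Proofs

Let $Q=\psi^\vee$ and $\mathcal Lu=Q*u$. The lower bound rests on showing that $Q$ is small away from the origin. Sparse approximability gives information about $K_n^{-1}$, which differs from $Q$ by an aliasing error. Lemma 5 bounds the long-range part of this error by the long-range part of $Q$ itself, with a gain. Lemma 6 iterates that bound.

### S1.1 Preliminaries

Constants $c,C$, and those implicit in $\lesssim$, may depend on $\psi$, the domain, the constants in (A2), and fixed exponents and radii. They never depend on $n$ or on the small scales $t,r,\ell$. A quantity is *negligible* if it is $O(t^k)$, or $O(n^{-k})$, for every $k$. Let $B_R$ be the ball of radius $R$ about the origin. Fix a smooth, radial, radially nonincreasing function $\chi$ equal to $1$ on $B_1$ and to $0$ outside $B_2$.

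For a closed set $Z$, let $H_Z=\{u\in H^s(\mathbb R^d):u|_Z=0\}$. Under (A4), the reproducing kernel Hilbert space of $y$ is $H=H_{\mathcal X^c}$, with squared norm $\langle\mathcal Lu,u\rangle$. Let $Ia\in H$ be the minimum-norm interpolant of $a\in\mathbb R^n$. It is orthogonal to the functions in $H$ that vanish at the inputs, and

$$
a^\top K_n^{-1}b=\langle\mathcal L Ia,v\rangle\quad\text{for every }v\in H\text{ with values }b\text{ at the inputs}. \tag{S1}
$$

Put $\|u\|_\ell=\|(1+\ell|\omega|)^s\hat u\|_2$. If every point of $\mathbb R^d$ is within $C\ell$ of $Z$, then

$$
\|u\|_\ell\lesssim\ell^s\,\big\||\omega|^s\hat u\big\|_2,\qquad u\in H_Z. \tag{S2}
$$

This is the inequality for functions with scattered zeros (Narcowich et al., 2005). To verify it, rescale so that $Z$ is $\delta$-dense. Sobolev embedding into a Hölder space, summed over unit cubes, gives $\|u\|_2\le C\delta^c(\|u\|_2+\||\omega|^s\hat u\|_2)$. The first term can be absorbed for a small fixed $\delta$.

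For a $c\ell$-separated set of points $z$, let $b_z=\chi(C(\cdot-z)/\ell)$, with $C$ large enough that the supports are disjoint. Comparison with the Sobolev norm of order $\lceil s\rceil$ gives

$$
\Big\|\sum_z a_zb_z\Big\|_\ell\lesssim\ell^{d/2}|a|. \tag{S3}
$$

Under (A2), with $\ell=n^{-1/d}$, the bumps at the inputs can be taken in $H$. Hence $\|K_n^{-1}\|\lesssim n^{C}$, and the conditional variances in (1) lie between $cn^{-C}$ and $C$.

In the maximin ordering, let $\ell_i$ be the distance from $x_i$ to $\{x_1,\dots,x_{i-1}\}\cup\partial\mathcal X$. The first $i$ inputs are $\ell_i$-separated from each other and from the boundary. Every point of $\mathcal X$ is within $\ell_i+Cn^{-1/d}\lesssim\ell_i$ of the earlier inputs or the boundary. Comparing volumes gives $\ell_i\asymp i^{-1/d}$. Thus initial segments satisfy the spacing conditions in (A2) with uniform constants.

Under (A5), the standard estimates for Fourier transforms of symbols show that $Q$ is square integrable outside every neighborhood of $0$, and that

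$$
|\partial^\alpha Q(x)|\lesssim|x|^{-2s-d-|\alpha|},\qquad 0<|x|\le R. \tag{S4}
$$

The square integrability gives the equivalence asserted after (3).

We say that a convolution operator $\mathcal L'$ has *range $r$* if its kernel is real, even and supported in $B_{Cr}$, and its symbol $\psi'$ satisfies

$$
c|\omega|^{2s}-Cr^{-2s}\le\psi'(\omega)\le C(|\omega|+1/r)^{2s}. \tag{S5}
$$

**Lemma 1.** *There is a radial $\kappa\in C_c^\infty$, equal to $1$ on $B_1$, such that convolution with $\kappa(\cdot/r)Q$ has range $r$, uniformly in $0<r\le1$.*

*Proof.* The symbol is $\int k(\xi)\psi(\omega-\xi/r)\,d\xi$, where $k=(2\pi)^{-d}\hat\kappa$ is a real Schwartz function with integral $1$. The upper bound follows from (A3). Splitting $k=k_+-k_-$ gives the lower bound

$$
\Big(c_1\int k_+-C_1\int k_-\Big)|\omega|^{2s}-Cr^{-2s},
$$

where $c_1,C_1$ do not depend on $\kappa$. It therefore suffices to make $\int|k|$ close to $1$.

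We use a kernel of de la Vallée Poussin type. Take smooth radial $f_1,f_2$ with $1_{B_{A+1}}\le f_1\le1_{B_{A+2}}$ and $1_{B_{A-1}}\le f_2\le1_{B_A}$. Set $\kappa=f_1*f_2/\int f_2$. Then $\kappa=1$ on $B_1$, and $\int|k|\le\|f_1\|_2\|f_2\|_2/\int f_2\to1$ as $A\to\infty$. ∎

**Lemma 2.** *Let $\mathcal L'$ have range $r\le1$, let $Z$ be $C\ell$-dense, and let $\ell/r$ be sufficiently small. Then $\langle\mathcal L'u,u\rangle\gtrsim\ell^{-2s}\|u\|_\ell^2$ on $H_Z$. Suppose that $F\in H^{-s}$ is supported within $Cr$ of $x$, and that $w\in H_Z$ solves $\langle\mathcal L'w,\varphi\rangle=\langle F,\varphi\rangle$ for all $\varphi\in H_Z$. Then*

$$
\|h_xw\|_{H^s}\lesssim\ell^{-C}\|F\|_{H^{-s}},\qquad h_x(z)=\sum_{k=1}^d\cosh\big(c(z_k-x_k)/r\big).
$$

*Proof.* Coercivity follows from (S2) and (S5). For the decay we follow Combes and Thomas (1973), taking $x=0$.

For $a\in\mathbb C^d$ with $r|a|\le1$, multiply the kernel of $\mathcal L'$ by $e^{a\cdot z}$ to obtain an operator $\mathcal L'_a$. On the support of the kernel, $e^{a\cdot z}-1$ agrees with a cutoff at scale $r$ whose rescaled derivatives are $O(r|a|)$. The symbol therefore changes by $O(r|a|(|\omega|+1/r)^{2s})$. For $|a|\le c/r$, the operator remains coercive on the complexification of $H_Z$.

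By the Lax–Milgram theorem, the problem with operator $\mathcal L'_a$ and source $e^{a\cdot z}F$ has a unique solution $w_a\in H_Z$. It is holomorphic in $a$, and $\|w_a\|_{H^s}\lesssim\ell^{-C}\|F\|_{H^{-s}}$. For imaginary $a$, uniqueness gives $w_a(z)=e^{a\cdot z}w(z)$. At each $z$, this identity extends to all $|a|<c/r$ by analyticity. Now take real $a$ along the coordinate axes. ∎

Each derivative of $1/h_x$ is $O(r^{-C}e^{-c|z-x|/r})$. Thus, up to a factor $\ell^{-C}\|F\|_{H^{-s}}$, the tail of $w$ decays exponentially at scale $r$, both in $H^s$ and in $L^1$.

**Lemma 3.** *If $\gamma_*<1$, then $s$ is an integer. Moreover, there is a polynomial $P$ satisfying (A3) such that $(\psi-P)^\vee\in H_{\rm loc}^{-2s-\gamma d/2}$ for all $\gamma>\gamma_*$.*

*Proof.* The inverse transform of a polynomial of degree $k$ lies in $H^{-b}_{\rm loc}$ exactly when $b>k+d/2$. Choose $\gamma_1\in(\gamma_*,1)$ so that no number $k+d/2$ lies strictly between $2s+\gamma_*d/2$ and $2s+\gamma_1d/2$. Let $P$ work for $\gamma_1$. A polynomial that works for a smaller $\gamma>\gamma_*$ differs from $P$ by one with $k+d/2\le2s+\gamma_*d/2$. So $P$ works for all $\gamma>\gamma_*$. We may replace it by its real even part.

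Let $\psi'=\widehat{\kappa Q}$. Since $\kappa P^\vee=P^\vee$, we have $\|\psi'-P\|_{L^2(B_T)}=o(T^{2s+d/2})$. Hence $T^{-2s}(\psi'-P)(T\,\cdot)\to0$ in $L^2(B_1)$. By (S5), $P$ has degree at most $2s$, and the limit of $T^{-2s}P(T\omega)$ is at least $c|\omega|^{2s}$. Thus $2s$ is an even integer and $P$ is elliptic. Adding a constant gives (A3) and preserves the Sobolev condition. ∎

### S1.2 The precision operator away from the origin

Fix a radial probability density $\rho\in C_c^\infty(B_1)$ with $\hat\rho\ge1/2$ on $B_3$. Let $\rho_t=t^{-d}\rho(\cdot/t)$ and $Q_t=Q*\rho_t*\rho_t$. Then $\|\hat Q_t\|_\infty\lesssim t^{-2s}$ and $\|Q_t\|_2\lesssim t^{-2s-d/2}$. For $\beta\in\mathbb R$ and $0<\theta<1$, consider the property

$$
\mathsf F(\beta,\theta):\qquad \|Q_t\|_{L^2(t^\theta\le|x|\le R)}=O(t^{-2s-\beta})\ \text{ as }t\to0,\ \text{ for every }R.
$$

It always holds for $\beta=d/2$.

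**Lemma 4.** *Assume $\mathsf F(\beta,\theta)$, fix $R\ge1$, and let $W=(\kappa(\cdot/R)-\kappa(\cdot/r))Q$. Then $\|\hat W\|_{L^2(B_{1/t})}\lesssim t^{-2s-\beta}$ whenever $2t^\theta\le r\le1$.*

*Proof.* Put $\eta=\kappa(\cdot/R)-\kappa(\cdot/r)$. It vanishes on $B_r$, and $|\hat\eta(\omega)|\lesssim(1+r|\omega|)^{-k}$ for every $k$. Choose a Schwartz function $\sigma$ with $\hat\sigma\hat\rho^2=1$ on $B_2$, and let $\sigma_t=t^{-d}\sigma(\cdot/t)$.

The transform of $Q-\sigma_t*Q_t$ is $O(\langle\omega\rangle^{2s})$ and vanishes on $B_{2/t}$. As $t/r\le t^{1-\theta}$, the transform of $\eta(Q-\sigma_t*Q_t)$ is negligible on $B_{1/t}$. For the remaining part, there is a fixed $R'$ such that

$$
\|\eta\,(\sigma_t*Q_t)\|_2\lesssim\|Q_t\|_{L^2(r/2\le|x|\le R')}+\|\sigma_t\|_{L^1(|x|>r/2)}\|Q_t\|_2 .
$$

The first term is $O(t^{-2s-\beta})$ and the second is negligible. ∎

Now fix $\varepsilon\in(0,1]$ and a ball $D$ with closure in $\mathcal X$. For small $t$, choose a sample size $n$ with

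$$
\ell=n^{-1/d}\asymp t^{1+\varepsilon}.
$$

For $x\in D$, let $u_x=\rho_t(\cdot-x)$, and let $a_x\in\mathbb R^n$ be its values at the inputs. Define $\Gamma(x,x')=a_x^\top K_n^{-1}a_{x'}$.

**Lemma 5.** *Assume (A1)–(A4) and $\mathsf F(\beta,\theta)$, with $\beta\le d/2$. For $0<\theta'<\theta$, let $\Omega=\{(x,x')\in D^2:|x-x'|\ge t^{\theta'}\}$. Then*

$$
\|\Gamma(x,x')-Q_t(x-x')\|_{L^2(\Omega)}\lesssim t^{-2s-\beta+\varepsilon s}.
$$

*Proof.* Put $r=2t^\theta$ and $\tau=(\ell/t)^{2s}$. Let $\mathcal L'$ have kernel $\kappa(\cdot/r)Q$. Take $W$ as in Lemma 4, with $R>\max(1,\operatorname{diam}\mathcal X)$. Between functions in $H$, the operator $\mathcal L$ acts as $\mathcal L'$ plus convolution with $W$. Summing Lemma 4 over dyadic frequency shells, and using $\beta<s$, gives

$$
\|W*\rho_t\|_2\lesssim t^{-2s-\beta},\qquad \|(1+\ell|\omega|)^{-3s}\hat W\|_2\lesssim\ell^{-2s-\beta}. \tag{S6}
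$$

*Step 1: two interpolation errors.* Let $Z$ consist of the inputs and a maximal $\ell$-separated subset of $\mathcal X^c$. This set is $c\ell$-separated and $C\ell$-dense in $\mathbb R^d$. Put $e_x=u_x-Ia_x\in H\cap H_Z$. Define $e'_x\in H_Z$ by

$$
\langle\mathcal L'(u_x-e_x'),\varphi\rangle=0,\qquad\varphi\in H_Z. \tag{S7}
$$

By Lemma 2, $e'_x$ decays exponentially away from $x$ at scale $r$.

For $f$ in the unit ball of $L^2(D)$, put $u=\rho_t*f$, $e=\int f(x)e_x\,dx$ and $e'=\int f(x)e'_x\,dx$. Both $\|\mathcal Lu\|_2$ and $\|\mathcal L'u\|_2$ are $O(t^{-2s})$. By orthogonality and (S2), as in the superconvergence argument of Schaback (1999),

$$
\|e\|_\ell^2\lesssim\ell^{2s}\langle\mathcal Le,e\rangle=\ell^{2s}\langle\mathcal Lu,e\rangle\lesssim\tau\|e\|_\ell .
$$

The same argument applies to $e'$, so

$$
\|e\|_\ell+\|e'\|_\ell\lesssim\tau. \tag{S8}
$$

*Step 2: a pointwise Fourier bound.* We claim that

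$$
|\widehat{e'}(\omega)|\lesssim\tau(1+\ell|\omega|)^{-2s}. \tag{S9}
$$

The $L^1$ norm of $e'$ outside $\mathcal X$ is negligible, so (S8) gives $\|e'\|_1\lesssim\tau$. This proves the claim for $|\omega|\le1/\ell$.

By (S7),

$$
\mathcal L'e'=\mathcal L'u-\sum_{z\in Z}c_z\delta_z,\qquad c_z=\langle\mathcal L'(u-e'),b_z\rangle .
$$

The sum of $|c_z|$ over $z\notin\mathcal X$ is negligible by Lemma 2. For the inputs, test against $b=\sum_{z\in Z\cap\mathcal X}\operatorname{sign}(c_z)b_z$. By (S3), $\|b\|_\ell\lesssim1$, and therefore

$$
\sum_{z\in Z\cap\mathcal X}|c_z|\lesssim\|\mathcal L'u\|_2+\ell^{-2s}\|e'\|_\ell\lesssim t^{-2s}.
$$

Also, $\mathcal L'u$ is supported in a fixed bounded set. Hence $\mathcal L'e'$ is a measure of total variation $O(t^{-2s})$. For $|\omega|\ge1/\ell$, the symbol of $\mathcal L'$ is at least $c|\omega|^{2s}$. Dividing by it proves (S9).

*Step 3: expansion of $\Gamma$.* Let

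$$
v_{x'}=u_{x'}-\chi\big(4(\cdot-x')/t^{\theta'}\big)e'_{x'} .
$$

This function lies in $H$, has values $a_{x'}$ at the inputs, and differs negligibly from $u_{x'}-e'_{x'}$ in $H^s$. By (S1),

$$
\Gamma(x,x')=\langle u_x-e_x,\ \mathcal L'v_{x'}+W*v_{x'}\rangle .
$$

On $\Omega$, separation of supports gives $\langle u_x,\mathcal L'v_{x'}\rangle=0$ and $\langle u_x,W*u_{x'}\rangle=Q_t(x-x')$. The term $\langle e_x,\mathcal L'v_{x'}\rangle$ is negligible by (S7). Thus, up to a uniformly negligible error,

$$
\Gamma(x,x')-Q_t(x-x')=-\langle e_x,W*u_{x'}\rangle-\langle W*u_x,e'_{x'}\rangle+\langle e_x,W*e'_{x'}\rangle .
$$

By duality in $L^2(D)$, (S6) and (S8), the first two terms have $L^2(D^2)$ norm $O(\tau t^{-2s-\beta})$. Apply duality first in $x$ with (S8), and then in $x'$ with (S9). The squared norm of the third term is at most a constant times

$$
\tau^2\int\frac{|\hat W(\omega)|^2}{(1+\ell|\omega|)^{2s}}\int_D|\widehat{e'_{x'}}(\omega)|^2\,dx'\,d\omega\ \lesssim\ \tau^4\ell^{-4s-2\beta}.
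$$

Finally, $\tau\asymp t^{2s\varepsilon}$ and $\tau^2\ell^{-2s-\beta}\asymp t^{-2s-\beta+\varepsilon(2s-\beta)}$, where $2s-\beta>s$. ∎

**Lemma 6.** *Suppose that the hypothesis of Proposition 1 holds with $0\le\mu<1/3$ and $\gamma+\mu<1$, where $\gamma$ may now be negative. Then $\mathsf F(\beta,\theta)$ holds for all $\beta>\gamma d/2$ and $0<\theta<1-3\mu$.*

*Proof.* Fix $\theta_0\in(0,1-3\mu)$. Let $\varepsilon$ be sufficiently small in terms of $d,\mu,\gamma,\theta_0$. Assume $\mathsf F(\beta,\theta)$ for some $\beta\le d/2$ and $\theta\le\theta_0$, and fix $\theta'\in(0,\theta)$. Given $R$, take $\mathcal X=B_{4R}$ and $D=B_{3R}$. Put

$$
V=\big(\chi(\cdot/R)-\chi(\cdot/t^{\theta'})\big)Q_t,\qquad N=\|V\|_2 .
$$

The cutoff takes values in $[0,1]$, and its transform is bounded in $L^1$. So $VQ_t\ge V^2$ and $\|\hat V\|_\infty\lesssim t^{-2s}$.

*Step 1: the KL bound.* Let $\hat K_n$ be the covariance matrix of $\hat p_n$, and put $M=K_n^{1/2}\hat K_n^{-1}K_n^{1/2}-I_n$. Its eigenvalues satisfy

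$$
\sum_i\min(\lambda_i^2,|\lambda_i|)\lesssim\sum_i\big(\lambda_i-\log(1+\lambda_i)\big)=2\,\mathrm{KL}(p_n\|\hat p_n)\lesssim n^\gamma .
$$

Thus $M$ is the sum of a matrix of Frobenius norm $O(n^{\gamma/2})$ and one of trace norm $O(n^\gamma)$.

Define $Af=K_n^{-1/2}\int_Df(x)a_x\,dx$. By the minimum-norm property, $|Af|^2\le\langle\mathcal L(\rho_t*f),\rho_t*f\rangle\lesssim t^{-2s}\|f\|_2^2$. The kernel of $A^*MA$ is $a_x^\top\hat K_n^{-1}a_{x'}-\Gamma(x,x')$. Hence any kernel $\Theta$ on $D^2$ that vanishes wherever $a_x^\top\hat K_n^{-1}a_{x'}\neq0$ satisfies

$$
\Big|\iint\Theta\,\Gamma\Big|\lesssim t^{-2s}\big(n^{\gamma/2}\|\Theta\|_{L^2}+n^\gamma\|\Theta\|_{\rm op}\big). \tag{S10}
$$

*Step 2: the sparsity pattern misses most of $V$.* Call $(i,j)$ a long edge if $(\hat K_n^{-1})_{ij}\ne0$ and $|x_i-x_j|\ge t^{\theta'}/2$. Let $J$ be the number of long edges. Call $(x,x')$ linked if $|x-x_i|\le t$ and $|x'-x_j|\le t$ for some long edge $(i,j)$. For unlinked pairs in $\Omega$, we have $a_x^\top\hat K_n^{-1}a_{x'}=0$. We claim that $J\lesssim n^{1+\mu}$ and

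$$
\iint_{\rm linked}V(x-x')^2\,dx\,dx'\le o(1)N^2+\text{negligible}. \tag{S11}
$$

*Nearest-neighbor conditioning.* A long edge arises from an index $k$ with a conditioning input at distance at least $t^{\theta'}/4$ from $x_k$. Partition space into cubes of diameter $t^{\theta'}/5$. Such an $x_k$ must be among the first $m$ inputs in its cube, so $J\lesssim m^3t^{-\theta'd}$. Each edge contributes $O(t^dN^2)$ to (S11). Since $\theta_0<1-3\mu$, we have $Jt^d\to0$ for small $\varepsilon$. This also gives $J\lesssim n$.

*Isotropic $\psi$ and $d\ge2$.* The function $V$ is radial. The ball of radius $2t$ about $x_i-x_j$ has at least $ct^{-(1-\theta')(d-1)}$ disjoint rotated copies. Each edge therefore contributes $O(t^{d+(1-\theta')(d-1)}N^2)$. There are $O(n^{1+\mu})$ edges, and $(1-\theta_0)(d-1)>\mu d$. So (S11) holds for small $\varepsilon$.

*Smooth $\psi$.* By (S4), $|\hat V(\omega)|\lesssim t^{-2s-d}(t^{\theta'}|\omega|)^{-k}$ for every $k$. The $L^1$ norm of $\hat V$ outside $B_{t^{-\theta}}$ is thus negligible. By Cauchy–Schwarz, $\|V\|_\infty^2\lesssim t^{-\theta d}N^2$ up to a negligible term. The linked set has measure $O(n^{1+\mu}t^{2d})$, and $\theta_0<1-\mu$. Again (S11) holds for small $\varepsilon$.

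*Step 3: a test kernel.* Let $\deg(x)$ count the long edges $(i,j)$ with $|x-x_i|\le t$. Its integral is $O(Jt^d)$. For a large constant $C_0$, the set $D_0=\{x\in D:\deg(x)\le C_0Jt^d\}$ satisfies $|D\setminus D_0|\le|B_R|/4$. Define

$$
\Theta(x,x')=V(x-x')\,1\{x,x'\in D_0,\ (x,x')\text{ not linked}\}.
$$

This kernel is supported in $\Omega$. The integral of $V(x-x')^2$ over $D^2$ is at least $|B_R|N^2$, and restricting to $D_0^2$ removes at most $|B_R|N^2/2$. By (S11),

$$
\iint\Theta(x,x')Q_t(x-x')\ge cN^2-\text{negligible},\qquad\|\Theta\|_{L^2}\lesssim N .
$$

For $x\in D_0$, the set of $x'$ linked to $x$ has measure $O(Jt^{2d})$. The Schur test, applied to the symmetric linked part of the kernel, gives

$$
\|\Theta\|_{\rm op}\lesssim\|\hat V\|_\infty+(Jt^{2d})^{1/2}N\lesssim t^{-2s}+n^{-\gamma/2}N .
$$

The last step uses $n^{1+\mu+\gamma}t^{2d}\lesssim1$, which holds for small $\varepsilon$ because $\gamma+\mu<1$.

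Combining these bounds with (S10) and Lemma 5 yields

$$
N^2\lesssim\big(t^{-2s}n^{\gamma/2}+t^{-2s-\beta+\varepsilon s}\big)N+t^{-4s}n^\gamma .
$$

Hence $N\lesssim t^{-2s-\beta'}$, where

$$
\beta'=\max\{\beta-\varepsilon s,\ (1+\varepsilon)\gamma d/2\}\le d/2 .
$$

*Step 4: iteration.* We have $V=Q_t$ on $2t^{\theta'}\le|x|\le R$, and both $R$ and $\theta'<\theta$ were arbitrary. So $\mathsf F(\beta,\theta)$ implies $\mathsf F(\beta',\theta'')$ for every $\theta''<\theta$. Start from $\mathsf F(d/2,\theta_0)$. After finitely many steps we reach $\beta=(1+\varepsilon)\gamma d/2$, with an arbitrarily small total loss in $\theta$. Let $\varepsilon\downarrow0$ and $\theta_0\uparrow1-3\mu$. ∎

### S1.3 Proofs of the propositions

*Proof of Proposition 1.* The statement about non-integer $s$ follows from Lemma 3. Inequality (4) is immediate if $\mu\ge1/3$ or $\gamma+\mu\ge1$, since $\gamma_*\le1$ and $4s/d>2$. Otherwise, take $\beta$ and $\theta$ as in Lemma 6, and put $b=(2s+\beta)/\theta>d$.

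We construct the polynomial by the classical device of subtracting Taylor polynomials from dyadic pieces. For $j\ge0$, let

$$
W_j=\big(\kappa(2^j\cdot)-\kappa(2^{j+1}\cdot)\big)Q .
$$

This is a difference of two distributions covered by Lemma 4. Applying that lemma with $1/t=\max(T,2^{(j+2)/\theta})$ gives

$$
\|\hat W_j\|_{L^2(B_T)}\lesssim T^b,\qquad T\ge2^j .
$$

Since $W_j$ is supported in $B_{C2^{-j}}$, we have $\hat W_j=\hat W_j*2^{-jd}\phi(2^{-j}\cdot)$ for a fixed Schwartz function $\phi$. Differentiating and applying Cauchy–Schwarz on dyadic shells gives

$$
|\partial^\alpha\hat W_j(\omega)|\lesssim2^{j(b-d/2-|\alpha|)},\qquad|\omega|\le2^j .
$$

Let $k=\lfloor b-d/2\rfloor+1$, and let $\Pi_j$ be the Taylor polynomial of $\hat W_j$ at $0$ of degree $k-1$. The last two displays imply

$$
\|\hat W_j-\Pi_j\|_{L^2(B_T)}\lesssim T^b\min\big\{1,\ (T2^{-j})^{k-b+d/2}\big\},\qquad T\ge1 .
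$$

As $k-b+d/2>0$, the series $U=\sum_j(\hat W_j-\Pi_j)$ converges in tempered distributions, with $\|U\|_{L^2(B_T)}\lesssim T^b\log(2T)$.

Each $\Pi_j^\vee$ is supported at the origin, so $U^\vee=\kappa Q$ away from the origin. Therefore $\kappa Q-U^\vee=P^\vee$ for a polynomial $P$. For every $R\ge1$,

$$
\kappa(\cdot/R)(Q-P^\vee)=U^\vee+\big(\kappa(\cdot/R)-\kappa\big)Q .
$$

Both terms lie in $H^{-b'}$ for all $b'>b$, the second by Lemma 4. Thus $2s+\gamma_*d/2\le b$. Letting $\beta\downarrow\gamma d/2$ and $\theta\uparrow1-3\mu$ gives (4).

Under (A5), $\|Q_t\|_{L^2(|x|\ge R)}=O(1)$ for every fixed $R>0$. For $\beta\ge0$, property $\mathsf F(\beta,\theta)$ then needs to be checked for only one $R$. In Lemma 6 we may therefore use a single small ball $D$ inside the given domain. ∎

The sufficiency results need one more lemma.

**Lemma 7.** *Assume (A1), (A3) and (A4), and let $P$ be a polynomial satisfying (A3). Let $W$ be either $(\psi-P)^\vee$ or $\kappa(\cdot/R)(\psi-P)^\vee$, with $R>\operatorname{diam}\mathcal X$. For any $n$ distinct inputs,*

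$$
\mathrm{KL}(p_n\|q_n)\lesssim\int|\hat W(\omega)|^2\langle\omega\rangle^{-4s}\Phi(\omega)\,d\omega
$$

*for a function $\Phi$ with $0\le\Phi\lesssim1$ and $\int\Phi\lesssim n$. Under (A2), also $\int_{|\omega|>T}\Phi\lesssim n^CT^{-c}$.*

*Proof.* Let $\mathcal L_P$ and $K_{n,P}$ correspond to $P$. Let $v_1,\dots,v_n$ be an $\mathcal L_P$-orthonormal basis of its minimum-norm interpolants, with value vectors $a_1,\dots,a_n$. Applying (S1) to both models gives

$$
a_i^\top(K_n^{-1}-K_{n,P}^{-1})a_j=\langle Ia_i,W*v_j\rangle .
$$

Since $\psi\asymp P$, the relative eigenvalues of $K_n$ and $K_{n,P}$ lie in a fixed compact subset of $(0,\infty)$. The divergence is thus bounded by a constant times the sum of squares of these entries. Also, $\|\sum c_iIa_i\|_{H^s}\lesssim|c|$. Therefore

$$
\mathrm{KL}(p_n\|q_n)\lesssim\sum_j\|W*v_j\|_{H^{-s}}^2 .
$$

This is the asserted bound with $\Phi=\langle\omega\rangle^{2s}\sum_j|\hat v_j|^2$, and $\int\Phi\lesssim n$. Let $\zeta\in C_c^\infty$ equal $1$ on $\mathcal X$. Bessel's inequality gives $\sum_j|\hat v_j(\omega)|^2\lesssim\|\zeta e^{-i\omega\cdot x}\|_{H^{-s}}^2\lesssim\langle\omega\rangle^{-2s}$, so $\Phi\lesssim1$.

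For the tail we use the translation argument of Savaré (1998). Fix $0<\alpha<\min(1,s-d/2)$. In $\mathcal X$, each $v=v_j$ solves $\mathcal L_Pv=\sum_ic_i\delta_{x_i}$ with $|c|\le\|K_{n,P}^{-1}\|^{1/2}$. The source has $H^{-s+\alpha}$ norm $O(n^C)$.

By (A1), there is a finite smooth partition of unity on $\overline{\mathcal X}$ with the following property. For each member $\zeta$, the translates $w_z$ of $w=\zeta v$ remain in $H$ for all small $z$ in an open cone. The commutator $[\mathcal L_P,\zeta]$ has order $2s-1$. Hence $w$ minimizes $\frac12\langle\mathcal L_Pw,w\rangle-\langle F,w\rangle$ over $H$, for some $F$ with $\|F\|_{H^{-s+\alpha}}\lesssim n^C$. The quadratic term is translation invariant, so

$$
\tfrac12\langle\mathcal L_P(w_z-w),w_z-w\rangle=-\langle F,w_z-w\rangle\lesssim n^C|z|^\alpha .
$$

The average of $|e^{iz\cdot\omega}-1|^2$ over the part of the cone with $|z|\le1/T$ is bounded below for $|\omega|\ge T$. Averaging gives $\int_{|\omega|>T}\langle\omega\rangle^{2s}|\hat w|^2\lesssim n^CT^{-\alpha}$. Sum over the partition and over $j$. ∎

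*Proof of Proposition 2.* Let $\hat q$ be the standard Vecchia approximation of $q_n$, with covariance matrix $\hat K_P$. The density $\hat q\cdot p(y_{1:m})/q(y_{1:m})$ factorizes with the same conditioning sets. The optimality of $\hat p_{n,m}$ gives

$$
\mathrm{KL}(p_n\|\hat p_{n,m})\le\mathrm{KL}(p_n\|q_n)-\mathrm{KL}\big(p(y_{1:m})\|q(y_{1:m})\big)+\mathbb E_p\log(q_n/\hat q).
$$

The last term equals

$$
\mathrm{KL}(q_n\|\hat q)+\tfrac12\operatorname{tr}\big[(\hat K_P^{-1}-K_{n,P}^{-1})(K_n-K_{n,P})\big].
$$

After normalization by $K_{n,P}$, the two factors in the trace have Frobenius norms $O(\mathrm{KL}(q_n\|\hat q)^{1/2})$ and $O(n^{1/2})$. By (2), applied with exponent $2k+1$, the whole term is $O(n^{-k})$.

If $(\psi-P)^\vee\in H^{-2s}_{\rm loc}$, Lemma 7 shows that the divergence between the two models has a finite supremum $\Lambda$ over all finite sets of inputs. The divergence increases when inputs are added, and it is continuous in the positions of a fixed number of distinct inputs. The first $m$ inputs become dense in $\mathcal X$. Hence both $\mathrm{KL}(p_n\|q_n)$ and $\mathrm{KL}(p(y_{1:m})\|q(y_{1:m}))$ tend to $\Lambda$. ∎

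*Proof of Proposition 3.* Proposition 1 gives (a)⇒(d). Assume (d), and take $P$ from Lemma 3. In Lemma 7, use the cut-off version of $W$, and split the integral at $T=n^A$. For a fixed large $A$, the tail is $O(1)$, because $|\hat W|\lesssim\langle\omega\rangle^{2s}$. The rest is $O(T^\varepsilon)$ for every $\varepsilon>0$. This proves (c). Proposition 2 gives (c)⇒(b), and (b)⇒(a) is immediate. ∎

*Proof of Proposition 4.* Clearly (b)⇒(a). By Proposition 1, (a) implies $\gamma_*=0$. This is equivalent to (c) by Lemma 3 and (A5). It remains to deduce (b), and we may take $P$ as in Lemma 3.

Fix $\mu\in(0,1)$. Put $m=\lceil n^\mu\rceil$ and $\delta=\mu/(2d)$, and let $\varepsilon\in(0,\delta/2)$ be small. The terms with $i\le m$ in (1) vanish. For $i>m$, set

$$
\ell=i^{-1/d},\qquad r_0=\ell n^\delta\le n^{-\delta},\qquad r=r_0n^\varepsilon .
$$

The symbol $\psi_1=\psi-\chi(r_0\omega)(\psi-P)$ is a pointwise convex combination of $\psi$ and $P$, so it satisfies (A3) uniformly. By (A5) and integration by parts, $|\psi_1^\vee(x)|\lesssim r_0^{k-2s-d}|x|^{-k}$ for $x\ne0$ and all large $k$. This kernel has negligible $L^1$ norm outside $B_r$. Multiplying it by $\chi(\cdot/r)$ thus gives an operator $\mathcal L'$ of range $r$, whose symbol differs from $\psi_1$ by a uniformly negligible amount.

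Let $Z=\{x_1,\dots,x_{i-1}\}\cup\mathcal X^c$ and $\sigma^2=\operatorname{var}(y_i\mid y_{1:i-1})$. Then $\sigma$ is the norm of evaluation at $x_i$ on $H_Z$. Let $w\in H_Z$ solve $\langle\mathcal L'w,\varphi\rangle=\varphi(x_i)$ for all $\varphi\in H_Z$. We have $\|w\|_{H^s}\lesssim\sigma$. By (S2) and Lemma 2,

$$
\|w\|_1\lesssim(rn^\varepsilon)^{d/2}\ell^s\sigma .
$$

There are weights $c_j$ such that

$$
\langle\mathcal L'w,\varphi\rangle=\varphi(x_i)-\sum_{j<i}c_j\varphi(x_j),\qquad\varphi\in H .
$$

Testing with bumps shows that $c_j$ is negligible if $|x_j-x_i|>rn^\varepsilon$. The other earlier inputs number $O(n^{d(\delta+2\varepsilon)})=o(m)$, so they belong to $g(i)$.

The variance of $y_i-\sum_jc_jy_j$ is the squared norm of this functional on $H$. Its restriction to $H_Z$ has norm $\sigma$. On the $\mathcal L$-orthogonal complement of $H_Z$, it equals $\langle(\mathcal L'-\mathcal L)w,\varphi\rangle$. Up to negligible terms, condition (c) therefore gives

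$$
\frac{\operatorname{var}(y_i\mid y_{g(i)})}{\sigma^2}-1
\lesssim\frac{\|w\|_1^2}{\sigma^2}\int_{|\omega|\le2/r_0}\frac{(\psi-P)^2}{\langle\omega\rangle^{2s}}\,d\omega
\lesssim(rn^\varepsilon)^d\ell^{2s}r_0^{-2s-\varepsilon}
\lesssim\frac{n^{-\delta(2s-d)+(2d+1)\varepsilon}}{i}.
$$

Since $2s>d$, the sum over $i$ tends to zero for small $\varepsilon$. By (1), the divergence vanishes for every fixed $\mu>0$. A diagonal argument gives (b). ∎

*Proof of Proposition 5.* The implication (a)⇒(b) is (2).

Assume (b), and fix a ball. Choose $A>1$ with $A\varepsilon\ge k=1+4s/d$. For each large $N$, take a sample size $n\asymp N^A$ and keep the first $N$ inputs of its maximin ordering. These designs satisfy (A2), and $m\le N^{o(1)}$. By (1), the divergence of their Vecchia approximation is $O(n^{-\varepsilon})=O(N^{-k})$. This proves (c).

Under (c), Lemma 6 gives $\mathsf F(\beta,\theta)$ for some $\beta<-2s$ and $\theta>0$. Then $Q_t\to0$ in $L^2_{\rm loc}(\mathbb R^d\setminus\{0\})$. As $Q_t\to Q$ in distributions, $Q$ is supported at the origin, and $\psi$ is a polynomial. ∎

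*Proof of Proposition 6.* Identity (S1) now holds with $H^s(\mathbb R^d)$ in place of $H$. Only Lemma 5 needs modification, because $e_x$ no longer vanishes outside $\mathcal X$. We keep the notation of its proof.

Take $\zeta\in C_c^\infty(\mathcal X)$ equal to $1$ near $\overline D$. Since $Q$ is square integrable away from $0$, we have $\|(1-\zeta)\mathcal Lv\|_2\lesssim\|v\|_1$ for $v$ supported sufficiently near $D$. Also, $\zeta e\in H_Z$. By (S2),

$$
\|e\|_{H^s}^2\lesssim\langle\mathcal Lu,e\rangle\lesssim t^{-2s}\|\zeta e\|_2+\|e\|_2\lesssim(\ell^st^{-2s}+1)\|e\|_{H^s}.
$$

As $\ell\gtrsim t^2$, it follows that $\|e\|_{H^s}\lesssim\ell^st^{-2s}$ and $\|\zeta e\|_\ell\lesssim\tau$. Write

$$
\Gamma(x,x')=\langle u_x-\zeta e_x,\mathcal Lv_{x'}\rangle-\langle e_x,(1-\zeta)\mathcal Lv_{x'}\rangle .
$$

The first term is treated as in Lemma 5, with $\zeta e_x$ replacing $e_x$. The argument for (S8), applied to $u_{x'}$, gives $\|v_{x'}\|_1\lesssim\|v_{x'}\|_2\lesssim t^{-d/2}$. The second term thus has $L^2(D^2)$ norm $O(\ell^st^{-2s-d/2})=O(t^{-2s})$.

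For $\gamma\ge0$, this extra error is absorbed by the term $t^{-2s}n^{\gamma/2}$ in Lemma 6. The single-domain proof of Proposition 1 now applies. ∎

*Proof of Proposition 7.* Condition (3) gives $\gamma_*\le\max(0,1-2a/d)$. Suppose that $a<d/2$ and that a polynomial $P'$ works for some $\gamma<1-2a/d$. Then $\|\widehat{\kappa Q}-P'\|_{L^2(B_T)}=o(T^{2s-a+d/2})$. By dominated convergence, $\widehat{\kappa Q}-P\sim b|\omega|^{2s-a}$. Therefore

$$
T^{a-2s}(P'-P)(T\omega)\to b|\omega|^{2s-a}\quad\text{in }L^2(B_1).
$$

A limit of polynomials of bounded degree is a polynomial, which contradicts the assumption on $2s-a$. This proves the formula for $\gamma_*$.

If $a=0$, then (1) and the bounds on conditional variances give a divergence of $O(n\log n)$. If $a>0$, then $P$ satisfies (A3) after adding a constant. For $a\le d/2$, apply Lemma 7 with $\hat W=\psi-P$, and split the integral at $|\omega|=n^{1/d}$. This gives $\mathrm{KL}(p_n\|q_n)\lesssim n^{1-2a/d}\log n$. For $a>d/2$, we have $\int(1-P/\psi)^2<\infty$. Proposition 2 completes the proof in both cases. ∎
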